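\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\VN}{V_\mathrm{N}}
\newcommand{\vN}{v_\mathrm{N}}
\newcommand{\vL}{v_\mathrm{L}}
\newcommand{\xd}{\xi_\mathrm{d}}
\newcommand{\yd}{y_\mathrm{d}}
\newcommand{\xb}{\bar{\xi}}
\newcommand{\Dr}{\mathcal{D}_r}
\newcommand{\Pset}{\mathcal{P}_r}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\title{\bf Tighter tubes for Lyapunov redesign tracking control with unbounded
perturbations -- \\ A loop-erasure analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
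\maketitle

\begin{abstract}
We study continuous Lyapunov redesign for single-input systems in
Byrnes-Isidori form whose matched perturbation is bounded only on a given
domain. Tietze, Wulff and Reger proved tracking under the condition that a
tube along the reference stays in this domain. Under their assumptions, we
prove the same for a tube that is always contained in theirs. Suppose that the
nominal Lyapunov function and its decay obey power bounds of degree $m>1$, and
its gradient a bound of degree $m-1$. Then, for small saturation parameter
$\mu$, the ultimate width of the tube drops from order $\mu^{1/m}$ to order
$\mu^{1/(m-1)}$. For $m=2$, this is $\mu$ in place of $\sqrt{\mu}$. The new
order is optimal for each such design. For a convex domain, it is also the
order of the distance that the reference must eventually keep from the
boundary if all solutions are to be bounded. For $m=2$ without any gradient
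bound, the width is still $o(\sqrt{\mu})$. The Lyapunov function need only be
continuously differentiable, and the gain may equal the perturbation bound.
\end{abstract}

\section{Introduction}
Lyapunov redesign \cite{Gut1979,CorL1981} makes a nominal controller robust by
adding a term that opposes the derivative $w$ of a nominal Lyapunov function
in the input direction. In the continuous version, this term is a saturation
with a parameter $\mu$. The standard analysis, see \cite{CorL1981} and
Section~14.2 of \cite{Kha2002}, accounts for the saturation by adding $\mu/4$
to the derivative of the Lyapunov function. Tietze, Wulff and Reger
\cite{TieWR2025} turn the resulting differential inequality into a tube along
a time-varying reference, in the spirit of \cite{MajT2017,VilQ2017}. They
obtain tracking whenever the tube lies in the domain on which the perturbation
is bounded. With quadratic bounds on the Lyapunov function, the ultimate width
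of their tube has order $\sqrt{\mu}$.

A better order is known in sliding mode control. For a linear sliding variable
and a gain that exceeds the uncertainty, the error is proportional to the
width of the boundary layer, see \cite{Slo1984,Bes2008} and Section~14.1 of
\cite{Kha2002}. Redesign with a quadratic Lyapunov function is locally a
controller of this type \cite{EstMF2023}. However, that argument relies on a
regular sliding surface and on a strict gain margin. In the setting of
\cite{TieWR2025}, $w$ is merely continuous, its zero set need not be a
surface, and the margin may be zero.

\textbf{Contribution:}
Keeping the controller and the assumptions of \cite{TieWR2025}, we replace
their tube by a subtube that can also be computed offline
(Theorem~\ref{thm:tube}). Under power bounds of degree $m>1$ and a gradient
bound of degree $m-1$, its ultimate width has order $\mu^{1/(m-1)}$ instead of
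$\mu^{1/m}$ for small $\mu$, and the exponential rate of contraction is
retained. For $m=2$, the width is $o(\sqrt{\mu})$ even without the gradient
bound (Theorem~\ref{thm:width}). Under the gradient bound, no valid tube is
narrower by more than a constant factor (Theorem~\ref{thm:converse}). For
convex domains and a start on the reference, this gives a necessary and a
sufficient condition on the distance to the boundary that have the same order
(Corollary~\ref{cor:margin}). The main tool is an estimate along trajectories
which shows that fast oscillations of the error have little net effect on the
Lyapunov function. It borrows from loop erasure \cite{Law1980}, rainflow
counting \cite{Ryc1987} and Goh's transformation \cite{Goh1966}.

\textbf{Structure:}
Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:main} constructs
the tube, determines its width and treats the quadratic design in closed form.
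Section~\ref{sec:example} contains two examples. The trajectory estimate is
proved in the Appendix.

\section{Problem Definition}\label{sec:problem}
As in \cite{TieWR2025}, the plant is
\begin{subequations}\label{eq:system}
\begin{align}
 \dot\xi &= A\xi + B\big(a(\xi,\eta)+b(\xi,\eta)\,u+\Delta(\xi,\eta,t)\big),\\
 \dot\eta &= q(\xi,\eta), \qquad y=\xi_1,
\end{align}
\end{subequations}
with $\xi\in\R^{n}$, $n\ge1$, $\eta\in\R^{n_\eta}$ and scalar input $u$. Here
$A\xi=(\xi_2,\dots,\xi_n,0)^\top$ and $B=(0,\dots,0,1)^\top$. The functions
$a,b$ are known and continuous, $|b|\ge b_0>0$, and $q$ is locally Lipschitz.
We write $\|\cdot\|$ for the Euclidean norm, $s^+=\max\{s,0\}$ and
$\ln^+ s=(\ln s)^+$.

The internal dynamics, if present, have an ISS-Lyapunov function $V_\eta$
\cite{SonW1995}:
\begin{equation}\label{eq:iss}
\begin{gathered}
 \alpha_1(\|\eta\|)\le V_\eta(\eta)\le\alpha_2(\|\eta\|),\\
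 \nabla V_\eta(\eta)\,q(\xi,\eta)\le-\alpha_3(\|\eta\|)
 \quad\text{if } \|\eta\|\ge\gamma(\|\xi\|),
\end{gathered}
\end{equation}
where $\alpha_1,\alpha_2\in\mathcal K_\infty$ and
$\alpha_3,\gamma\in\mathcal K$. Let $\Dr\subset\R^n$ be open and contained in
the ball of radius $r$ about the origin, and let
$\Pset=\{\eta \mid V_\eta(\eta)<c_\eta\}$ with $c_\eta\ge\alpha_2(\gamma(r))$.
Fix $\delta>0$.

\begin{definition}[Admissible Perturbation]
A perturbation $\Delta$ is admissible if it is piecewise continuous in $t$,
locally Lipschitz in $(\xi,\eta)$, and satisfies $|\Delta|\le\delta$ on
$\Dr\times\Pset\times[0,\infty)$.
\end{definition}

No bound is imposed outside $\Dr\times\Pset$. The reference $\yd$ is of class
$C^n$ and bounded together with its first $n$ derivatives, and
$\xd=(\yd,\dot y_\mathrm{d},\dots,\yd^{(n-1)})^\top$ stays in $\Dr$. We seek a
narrow tube around $\xd$ which, when contained in $\Dr$, confines $\xi$ for
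every admissible perturbation.

\section{Main Results}\label{sec:main}
After recalling the controller, we state the tube criterion. We then bound the
width of the tube from above and from below.

\subsection{Control Design and Closed Loop}
Let $\xb=\xi-\xd$ and
\begin{equation}\label{eq:u}
 u=b^{-1}(\xi,\eta)\big(-a(\xi,\eta)+\yd^{(n)}+\vN(\xb)+\vL(\xb)\big).
\end{equation}
The nominal feedback $\vN$ is locally Lipschitz with $\vN(0)=0$. The nominal
vector field $f(z)=Az+B\vN(z)$ has a $C^1$ Lyapunov function $\VN$ with
\begin{equation}\label{eq:nominal}
 \bar\alpha_1(\|z\|)\le \VN(z)\le\bar\alpha_2(\|z\|),\qquad
 \nabla\VN(z)f(z)\le-\bar\alpha_3(\|z\|)
\end{equation}
on $\R^n$, where $\bar\alpha_1,\bar\alpha_2\in\mathcal K_\infty$ and
$\bar\alpha_3\in\mathcal K$. With $\rho\ge\delta$ and $\mu>0$, the redesign
term is
\[
 \vL(z)=-\rho\,\sat\big(\rho\,\mu^{-1}w(z)\big),\qquad w(z)=\nabla\VN(z)B .
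\]
The tracking error obeys
\begin{equation}\label{eq:error}
 \dot{\xb}=f(\xb)+Bd,\qquad d=\vL(\xb)+\Delta(\xi,\eta,t).
\end{equation}
Since $w$ need not be Lipschitz, solutions need not be unique. Our upper
bounds apply to every maximal solution.

The natural small parameter is
\[
 \eps\coloneqq\mu\,\delta/\rho^2 ,
\]
because $|\vL|=\min\{\rho,\delta|w|/\eps\}$. Suppose that $|\Delta|\le\delta$.
If $|w|\ge\eps$, then $|\vL|\ge\delta$ and hence $wd\le0$. If $|w|<\eps$, then
$wd\le\delta|w|-\delta w^2/\eps\le\delta\eps/4\le\mu/4$. Therefore
\begin{equation}\label{eq:three}
 wd\le\tfrac{\mu}{4},\qquad wd\le\eps\,|d|,\qquad |d|\le2\rho .
\end{equation}

Put $\alpha=\bar\alpha_3\circ\bar\alpha_2^{-1}$. For $\mu,c\ge0$, let
$\nu_{\mu,c}$ solve
\[
 \dot\nu=-\alpha(\nu)+\tfrac{\mu}{4},\qquad \nu(0)=c .
\]
Since $\alpha$ is increasing, $(\chi-\nu_{\mu,c})^+$ is nonincreasing for every
absolutely continuous $\chi\ge0$ with $\dot\chi\le-\alpha(\chi)+\mu/4$. In
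particular, $\nu_{\mu,c}$ is unique and monotone in $c$. The tube of
\cite{TieWR2025} is
\[
 \mathcal V(t)=\{\xi \mid \VN(\xi-\xd(t))\le\nu_{\mu,c_0}(t)\}.
\]
Their main theorem states that, if $\mathcal V(t)\subseteq\Dr$ for all
$t\ge0$, solutions starting in $\mathcal V(0)\times\Pset$ remain in
$\mathcal V(t)\times\Pset$. It rests on the first inequality in
\eqref{eq:three}. We shall use the other two as well.

\subsection{Tracking via a Refined Tube}
Given $R>0$, choose a Lipschitz constant $L\ge1$ of $\vN$ and a bound $G>0$ on
$\|\nabla\VN\|$, both valid on $\{\|z\|\le3R\}$. For $0<h\le1/(4L)$, define
\begin{equation}\label{eq:kappa}
 \kappa(R,h)=9LGRh^2+12\,\eps R\Big(4+\ln^+\min\Big\{\frac{Gh}{\eps},
 \frac{\rho h}{R}\Big\}\Big),
\end{equation}
and set $\kappa(R,h)=\infty$ for larger $h$. Lemma~\ref{lem:window} in the
Appendix shows that, during a time window of length $h$ in which
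$\|\xb\|\le R$, the Lyapunov function exceeds its \emph{unperturbed} bound
$\nu_{0,c}$ by at most $\kappa(R,h)$. The tube is obtained by chaining such
windows.

\begin{definition}[Schedule]
A schedule is a sequence of positive pairs $(h_j,R_j)$, $j\ge0$, with
$\sum_j h_j=\infty$. Put $t_j=\sum_{i<j}h_i$ and $\kappa_j=\kappa(R_j,h_j)$.
Starting from $c_0\ge0$, define recursively
\begin{equation}\label{eq:level}
 \hat\nu(t_j+\tau)=\min\big\{\nu_{\mu,c_j}(\tau),\,
 \nu_{0,c_j}(\tau)+\kappa_j\big\},\quad 0\le\tau\le h_j,
\end{equation}
and $c_{j+1}=\hat\nu(t_{j+1})$. The schedule is feasible if
\begin{equation}\label{eq:feasible}
 c_j+\min\{\mu h_j/4,\kappa_j\}<\bar\alpha_1(R_j)\quad\text{for all } j .
\end{equation}
\end{definition}

Any choice of the $h_j$ becomes feasible by taking the $R_j$ large enough. The
function $\hat\nu$ is continuous and does not depend on $\Delta$ or on the
reference. It defines the tube
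\[
 \hat{\mathcal V}(t)\coloneqq\{\xi \mid \VN(\xi-\xd(t))\le\hat\nu(t)\}.
\]

\begin{thm}\label{thm:tube}
Let $\mu>0$ and $c_0\ge0$, and fix a feasible schedule. Then
$\hat{\mathcal V}(0)=\mathcal V(0)$ and
$\hat{\mathcal V}(t)\subseteq\mathcal V(t)$ for all $t\ge0$. If
\begin{equation}\label{eq:criterion}
 \bigcup_{t\ge0}\hat{\mathcal V}(t)\subseteq\Dr ,
\end{equation}
then, for every admissible perturbation, each solution of \eqref{eq:system},
\eqref{eq:u} starting in $\hat{\mathcal V}(0)\times\Pset$ exists on
$[0,\infty)$ and satisfies
$(\xi(t),\eta(t))\in\hat{\mathcal V}(t)\times\Pset$ for all $t\ge0$.
\end{thm}

\begin{proof}
We have $\hat\nu(0)=c_0$. The first entry of the minimum in \eqref{eq:level}
and monotonicity in $c$ give $\hat\nu\le\nu_{\mu,c_0}$ by induction on $j$.
Let $[0,T)$ be the largest interval on which the solution exists and lies in
$\Dr\times\Pset$. On this interval \eqref{eq:three} holds. We show i) that
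$\VN(\xb)\le\hat\nu$ on $[0,T)$, and ii) that $T=\infty$.

i) Suppose that $t_j<T$ and $\VN(\xb(t_j))\le c_j$, as is the case for $j=0$.
Then $\|\xb(t_j)\|<R_j$ by \eqref{eq:feasible}. Let $t\in[t_j,t_{j+1}]$,
$t<T$, be such that $\|\xb\|\le R_j$ on $[t_j,t]$. The first inequality in
\eqref{eq:three} gives $\VN(\xb(t))\le\nu_{\mu,c_j}(t-t_j)$, and
Lemma~\ref{lem:window} gives $\VN(\xb(t))\le\nu_{0,c_j}(t-t_j)+\kappa_j$. Hence
\[
 \VN(\xb(t))\le\hat\nu(t)\le c_j+\min\{\mu h_j/4,\kappa_j\}<\bar\alpha_1(R_j),
\]
so that $\|\xb(t)\|<R_j$. Thus $\|\xb\|$ cannot reach $R_j$ in this window, and
the bound holds on $[t_j,t_{j+1}]\cap[0,T)$. Induction on $j$ proves i).

ii) Suppose that $T<\infty$. By continuity of $\xd$ and $\hat\nu$, the set
$\bigcup_{t\le T}\hat{\mathcal V}(t)$ is compact. It lies in the open set
$\Dr$, so $\|\xi\|\le r'$ on $[0,T)$ for some $r'<r$. By \eqref{eq:iss},
\[
 V_\eta(\eta(t))\le\max\{V_\eta(\eta(0)),\alpha_2(\gamma(r'))\}<c_\eta .
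\]
The solution therefore stays in a compact subset of $\Dr\times\Pset$ and can
be continued in $\Dr\times\Pset$ beyond $T$, a contradiction.
\end{proof}

Step ii) is the continuation argument of \cite{TieWR2025}, and their theorem
follows from Theorem~\ref{thm:tube} for any feasible schedule. The gain comes
from the second term of \eqref{eq:kappa}, which is proportional to $\eps R$ up
to a logarithm, whereas the classical term $\mu h/4$ does not shrink with $R$.

\begin{rem}[Idea of the Estimate]
By \eqref{eq:three}, the input $d$ raises $\VN$ by at most $\eps\int|d|$. This
is essentially $\eps$ times the total variation of $\xb_n$, which is large
compared with $\eps R$ only if $\xb_n$ oscillates. Consider a time interval on
which $\xb_n$ has the same initial, final and mean value. Its endpoints are
joined, to leading order, by a nominal trajectory, along which $\VN$
decreases. The variation on such an interval therefore need not be counted.
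Lemma~\ref{lem:loop} shows that little variation is left once these loops are
erased.
\end{rem}

\subsection{Width of the Tube}
We now consider power bounds of degree $m>1$,
\begin{equation}\label{eq:power}
 \bar\alpha_i(s)=k_i s^m,\quad k_i>0,\quad i=1,2,3,\qquad
 \lambda\coloneqq k_3/k_2 ,
\end{equation}
and the gradient bound
\begin{equation}\label{eq:gradient}
 \|\nabla\VN(z)\|\le k_4\|z\|^{m-1}\quad\text{for all } z .
\end{equation}
For $m=2$, these are the usual bounds for exponential stability
\cite[Theorem~4.14]{Kha2002}. Under \eqref{eq:power}, the level of
\cite{TieWR2025} is
\begin{equation}\label{eq:old}
 \nu_{\mu,c_0}(t)=c_0e^{-\lambda t}+\frac{\mu}{4\lambda}(1-e^{-\lambda t}).
\end{equation}

\begin{thm}\label{thm:width}
Assume \eqref{eq:power} and let $\theta\in(0,1]$.
\begin{enumerate}
\item[a)] Assume also \eqref{eq:gradient} and let $\bar c>0$. There are
$K,\eps_0>0$, depending only on $\theta,\bar c,m,k_1,\dots,k_4$ and $\vN$, such
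that for all $c_0\le\bar c$ and $\eps\le\eps_0$ some feasible schedule gives
\begin{equation}\label{eq:new}
 \hat\nu(t)\le(1+\theta)\,c_0e^{-\lambda t}+K\eps^{m/(m-1)}
 \quad\text{for all } t\ge0 .
\end{equation}
\item[b)] Let $m=2$ and fix $\rho$, but do not assume \eqref{eq:gradient}. For
all sufficiently small $\mu$ and every $c_0$, some feasible schedule gives
$\limsup_{t\to\infty}\hat\nu(t)\le\theta\mu$.
\end{enumerate}
\end{thm}

\begin{proof}
a) Put $p=(m-1)/(3m)$. For a level $c\in(0,2\bar c]$, define
\[
 R(c)=(2c/k_1)^{1/m},\qquad h(c)=\eps^{1/3}c^{-p}.
\]
Use $G=k_4(3R(c))^{m-1}$ and the constant $L$ that belongs to $R(2\bar c)$.
The quantities $GR$, $\eps R$ and $Gh/\eps$ are then constant multiples of $c$,
$ch^3$ and $h^{-2}$, respectively. Since $h\ln(1/h)$ is bounded on $(0,1]$,
there is $C$, depending only on $m,k_1,k_4,L$, with
\begin{equation}\label{eq:kappa_small}
 \kappa(R(c),h(c))\le C\,c\,h(c)^2\quad\text{whenever } h(c)\le1/(4L).
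\end{equation}
Choose $H\ge4L$ with $\lambda H\ge Ce^\lambda$ and
$Ce^\lambda/H^2\le\theta/3$, and let
\[
 \psi(t)=\big(c_0^{\,p}e^{-p\lambda t}+H\eps^{1/3}\big)^{1/p}.
\]
Choose $\eps_0$ such that $(\bar c^{\,p}+H\eps_0^{1/3})^{1/p}\le2\bar c$. Then
$\psi\le2\bar c$, the function $h(\psi(t))$ is nondecreasing and at most $1/H$,
and
\begin{equation}\label{eq:psi}
 \dot\psi/\psi=-\lambda+\lambda H\,h(\psi).
\end{equation}
Take $\psi_j=\psi(t_j)$, $h_j=h(\psi_j)$ and $R_j=R(\psi_j)$. Since
$h_j\ge h_0$, this is a schedule.

Suppose that $c_j\le\psi_j$, which is true for $j=0$. By
\eqref{eq:kappa_small}, $\kappa_j<\psi_j$. Thus
$c_j+\kappa_j<2\psi_j=\bar\alpha_1(R_j)$, and \eqref{eq:feasible} holds. For
$0\le\tau\le h_j\le1$, equations \eqref{eq:level}, \eqref{eq:kappa_small} and
\eqref{eq:psi} yield
\begin{align*}
 \hat\nu(t_j+\tau)&\le\psi_je^{-\lambda\tau}\big(1+Ce^\lambda h_j^2\big),\\
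 \psi(t_j+\tau)&\ge\psi_je^{-\lambda\tau}\big(1+\lambda Hh_j\tau\big).
\end{align*}
At $\tau=h_j$ we obtain $c_{j+1}\le\psi_{j+1}$, which closes the induction. For
general $\tau$ we obtain $\hat\nu\le(1+\theta/3)\psi$. Finally, convexity of
$s\mapsto s^{1/p}$ gives
\[
 \psi(t)\le(1+\theta/3)\,c_0e^{-\lambda t}+K'(H\eps^{1/3})^{1/p}
\]
with $K'$ depending only on $\theta$ and $p$. As $1/(3p)=m/(m-1)$ and
$(1+\theta/3)^2\le1+\theta$, this proves \eqref{eq:new}.

b) Let $\Gamma>0$, $R=(\mu/(\lambda k_1))^{1/2}$ and $h=\Gamma R$. Choose $h_0$
so large that \eqref{eq:old} is at most $\mu/(2\lambda)$ for $t\ge h_0$, and
$R_0$ so large that \eqref{eq:feasible} holds for $j=0$. For $j\ge1$, take
$(h_j,R_j)=(h,R)$. Use the constant $L$ that belongs to the radius $1$, and
$G=\max_{\|z\|\le3R}\|\nabla\VN(z)\|$. For small $\mu$ we have $R\le1$,
$4Lh\le1$ and $\lambda h\le1$. Then $c_j+\mu h/4<\mu/\lambda=\bar\alpha_1(R)$
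for $j\ge1$, so the schedule is feasible. With $\kappa=\kappa(R,h)$, we have
$c_{j+1}\le e^{-\lambda h}c_j+\kappa$ for $j\ge1$, whence
\[
 \limsup_{t\to\infty}\hat\nu(t)\le\frac{\kappa}{1-e^{-\lambda h}}+\kappa
 \le\frac{3\kappa}{\lambda h}.
\]
The second entry of the minimum in \eqref{eq:kappa} and $\eps\le\mu/\rho$ give
\[
 \frac{\kappa}{\mu h}\le\frac{9LG\Gamma}{\lambda k_1}
 +\frac{12\,(4+\ln^+(\rho\Gamma))}{\rho\Gamma}.
\]
Fix $\Gamma$ such that the last term is below $\lambda\theta/6$. Since
$\nabla\VN$ is continuous and vanishes at the origin, $G\to0$ as $\mu\to0$.
Hence the other term is also below $\lambda\theta/6$ for small $\mu$.
\end{proof}

For fixed $\rho$ and $\delta$, part a) bounds $\limsup_{t\to\infty}\|\xb(t)\|$
by a multiple of $\mu^{1/(m-1)}$ whenever \eqref{eq:criterion} holds, whereas
\eqref{eq:old} gives $\mu^{1/m}$. For $m=2$, a precision $r_\infty$ is thus
certified with a slope $\rho^2/\mu$ of the saturation of order $r_\infty^{-1}$
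rather than $r_\infty^{-2}$. By part b), the order $\sqrt\mu$ is not attained
by any design with quadratic bounds.

\subsection{Optimality}
The next result is a lower bound for each individual design.

\begin{thm}\label{thm:converse}
Assume \eqref{eq:gradient} with $m>1$. There are $K_-,\eps_1>0$, depending only
on $n,m,k_4,\vN$ and $\delta$, such that the following holds for
$\eps\le\eps_1$, $\varrho=K_-\eps^{1/(m-1)}$, every $t_*\ge1$, the initial
state $\xi(0)=\xd(0)$ and any $\eta(0)$.
\begin{enumerate}
\item[a)] For every $z$ with $\|z\|\le\varrho$, some admissible perturbation
admits a solution with $\xb(t_*)=z$. Moreover, some admissible perturbation
admits a solution with $|y(t)-\yd(t)|=\varrho$ for all $t\ge t_*$.
\item[b)] If $\Dr$ is convex and $\dist(\xd(t_*),\partial\Dr)<\varrho$, then
some admissible perturbation admits an unbounded solution.
\end{enumerate}
\end{thm}

\begin{proof}
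We prescribe $\xi$ and solve for $\Delta$. The corresponding $\eta$ exists for
all times by \eqref{eq:iss}.

a) Let $\varrho_1=(\eps/(2k_4))^{1/(m-1)}$. On the ball of radius $\varrho_1$
we have $|w|\le\eps/2$ and hence $|\vL|\le\delta/2$. Choose $\eps_1$ so small
that also $\varrho_1+|\vN|\le\delta/2$ on this ball. Let $\pi$ be the Hermite
polynomial of degree at most $2n-1$ for which $(\pi,\dots,\pi^{(n-1)})$ equals
$0$ at time $0$ and $z$ at time $1$. It depends linearly on $z$, so
$\|(\pi,\dots,\pi^{(n)})\|\le C_n\|z\|$ on $[0,1]$ with some $C_n\ge1$. Set
$\varrho=\varrho_1/C_n$. Let $\xb$ vanish up to time $t_*-1$ and then follow
the shifted curve $(\pi,\dots,\pi^{(n-1)})$. On $[0,t_*]$, this solves
\eqref{eq:error} with
\[
 \Delta(t)=\dot{\xb}_n(t)-\vN(\xb(t))-\vL(\xb(t)),\qquad|\Delta(t)|\le\delta .
\]
Extending $\Delta$ by zero proves the first claim. If
$z=(\varrho,0,\dots,0)^\top$, then $Az=0$, and the extension
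$\Delta=-\vN(z)-\vL(z)$ keeps $\xb$ at $z$.

b) By convexity, there is a point $\xi_*\notin\overline{\Dr}$ with
$\|\xi_*-\xd(t_*)\|\le\varrho$. There are also a unit vector $g$ and
$d_0\in(0,1]$ with $g^\top(\xi_*-\xi)\ge2d_0$ for all $\xi\in\Dr$. Steer to
$\xi(t_*)=\xi_*$ as in a). Choose $\varsigma=\pm1$ with $\varsigma g_n\ge0$,
and continue with the unbounded solution $\tilde\xi$ of
$\dot{\tilde\xi}=A\tilde\xi+\varsigma\Lambda B$, where $\Lambda>0$ is large.
After a time of order $1/\Lambda$, we have $\varsigma\tilde\xi_n\ge r+1$ for
good. Until then, the other components change by $O(1/\Lambda)$ and
$g_n\tilde\xi_n$ does not decrease. For large $\Lambda$, therefore,
$\dist(\tilde\xi(t),\Dr)\ge d_0$ for all $t\ge t_*$. For $t>t_*$, put
\[
 \Delta=\min\Big\{1,\frac{\dist(\xi,\Dr)}{d_0}\Big\}
 \Big(\varsigma\Lambda-\yd^{(n)}(t)
 -(\vN+\vL)\big(\tilde\xi(t)-\xd(t)\big)\Big).
\]
This function vanishes for $\xi\in\Dr$. The resulting perturbation is
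admissible and produces $\tilde\xi$.
\end{proof}

Thus any tube that starts at a set containing $\xd(0)$ and is valid for all
admissible perturbations contains a ball of radius $\varrho$ at every time
$t\ge1$. Part b) shows that a geometric condition of this size is required by
the closed loop itself.

\begin{corollary}[Distance to the Boundary]\label{cor:margin}
Assume \eqref{eq:power} and \eqref{eq:gradient}, and let $\xi(0)=\xd(0)$,
$\eta(0)\in\Pset$. There are $K_\pm,\eps_2>0$, independent of $\rho$, $\mu$,
the reference and $\Dr$, such that the following holds for $\eps\le\eps_2$.
For all solutions to be bounded under all admissible perturbations, it is
sufficient that
\[
 \dist(\xd(t),\partial\Dr)>K_+\eps^{1/(m-1)}\quad\text{for all } t\ge0,
\]
and, if $\Dr$ is convex, it is necessary that
\[
 \dist(\xd(t),\partial\Dr)\ge K_-\eps^{1/(m-1)}\quad\text{for all } t\ge1 .
\]
\end{corollary}

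\begin{proof}
Apply Theorem~\ref{thm:width}\,a) with $c_0=0$ and $\theta=\bar c=1$. Then
$\hat{\mathcal V}(t)$ lies in the closed ball of radius $K_+\eps^{1/(m-1)}$
about $\xd(t)$, where $K_+=(K/k_1)^{1/m}$. Sufficiency follows from
Theorem~\ref{thm:tube}, and necessity from Theorem~\ref{thm:converse}\,b).
\end{proof}

\begin{rem}[Scope]
Optimality refers to the order in $\eps$. We do not claim it for the constants
or for the transient term in \eqref{eq:new}. The constants in \eqref{eq:kappa}
are crude, and $\hat{\mathcal V}$ may coincide with $\mathcal V$ unless $\mu$
is small. We leave open whether \eqref{eq:gradient} can be dropped from
Theorem~\ref{thm:width}\,a).
\end{rem}

\subsection{Special Case: Quadratic Design}
Let $\vN(z)=-Fz$, $\bar A=A-BF$ and $\VN(z)=\|z\|_P^2=z^\top Pz$, where
$P\succ0$ and $\bar A^\top P+P\bar A\preceq-\lambda P$ for some $\lambda>0$.
Here a direct argument gives small constants. It adapts the idea of measuring
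the distance to the boundary layer \cite{Slo1984,Bes2008} and covers the case
$\rho=\delta$. Put
\[
 s_0=\frac{\eps}{2B^\top PB},\qquad
 g=\bar AB-\frac{B^\top P\bar AB}{B^\top PB}\,B,\qquad
 \omega_\infty=\frac{2s_0\|g\|_P}{\lambda},
\]
and $Y(z)=\min_{|s|\le s_0}\|z-Bs\|_P$. For $\omega_0\ge0$, define
\[
 \mathcal C(t)=\{\xi\mid Y(\xi-\xd(t))\le\omega(t)\},\qquad
 \omega(t)=\omega_\infty+(\omega_0-\omega_\infty)e^{-\lambda t/2}.
\]
Each $\mathcal C(t)$ is the sum of an ellipsoid and a segment.

\begin{prop}\label{prop:quadratic}
If $\mathcal C(t)\subseteq\Dr$ for all $t\ge0$, then, for every admissible
perturbation, the solutions starting in $\mathcal C(0)\times\Pset$ remain in
$\mathcal C(t)\times\Pset$ for all $t\ge0$.
\end{prop}

\begin{proof}
The minimum defining $Y(z)$ is attained at $s=s_0\sat(w/\eps)$. With
$\tilde z=z-Bs$, the squared distance $Y^2$ to the segment is $C^1$ with
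gradient $2\tilde z^\top P$. The number
$2\tilde z^\top PB=w-\eps\sat(w/\eps)$ is zero for $|w|\le\eps$ and has the
sign of $w$ otherwise. Hence $\tilde z^\top PB\,d\le0$ when
$|\Delta|\le\delta$, and $s\,\tilde z^\top PB\ge0$. Using also
$B^\top P\bar AB<0$, we obtain along \eqref{eq:error}
\[
 \tfrac{\mathrm d}{\mathrm dt}Y^2
 \le2\tilde z^\top P\bar A\tilde z+2s\,\tilde z^\top Pg
 \le-\lambda Y^2+2s_0\|g\|_P\,Y .
\]
Thus $Y(\xb)\le\omega$ while the solution is in $\Dr\times\Pset$. Step ii) in
the proof of Theorem~\ref{thm:tube} completes the argument.
\end{proof}

\section{Illustrative Examples}\label{sec:example}
Both examples use the plant of \cite{TieWR2025}: $n=2$, $a=0$, $b=1$,
$\dot\eta=-\eta+\xi_1$ and $\Dr=(-1,1)^2$, with $\rho=\delta=1$. Thus
$\eps=\mu$.

\subsection{Tracking Close to the Boundary}
The design in \cite{TieWR2025} is $F=(1,2)$,
$P=\frac12\begin{bsmallmatrix}3&1\\1&1\end{bsmallmatrix}$ and $\mu=10^{-3}$,
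with $\lambda=2-\sqrt2$. We have $|z_1|\le\|z\|_P$ and
$|z_2|\le\sqrt3\,\|z\|_P$, and both bounds are attained. Moreover, $s_0=\mu$,
$\|g\|_P=1$ and $\omega_\infty=(2+\sqrt2)\mu$. The half-widths of the two tubes
tend to the following values.
\begin{center}
\begin{tabular}{lcc}
 & direction $\xi_1$ & direction $\xi_2$\\ \hline
 tube $\mathcal V$ of \cite{TieWR2025} & $0.653\sqrt\mu\approx0.0207$
   & $1.132\sqrt\mu\approx0.0358$\\
 tube $\mathcal C$ & $3.414\,\mu\approx0.0034$ & $6.914\,\mu\approx0.0069$
\end{tabular}
\end{center}
In this example $w=\xb_1+\xb_2$ satisfies $\dot w=-w-\sat(w/\mu)+\Delta$, and
$\dot{\xb}_1=-\xb_1+w$. For $|\Delta|\le1$, the exact worst-case ultimate
output error is therefore $\mu/(1+\mu)$, attained by $\Delta\equiv1$.

For $\yd(t)=0.99\sin t$, the tube $\mathcal V$ leaves $\Dr$ for every $c_0$,
while Proposition~\ref{prop:quadratic} applies with $\omega_0=\omega_\infty$.
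To certify this reference, $\mathcal V$ requires $\mu<7.9\cdot10^{-5}$, whereas
$\mathcal C$ allows $\mu=1.44\cdot10^{-3}$. The slope of the saturation can
thus be more than $18$ times smaller.

\subsection{A Nonconvex Lyapunov Function}
Let $\vN(z)=-2z_1-2z_2$ and $\varpi=z_2+(1+\mathrm i)z_1$. Along the nominal
dynamics, $\dot\varpi=(-1+\mathrm i)\varpi$, so $\ln|\varpi|+\arg\varpi$ is
constant. For an integer $\ell\ge1$, put $\VN(0)=0$ and
\[
 \VN(z)=|\varpi|^2\big(2+\sin(\ell\ln|\varpi|+\ell\arg\varpi)\big).
\]
This function is $C^1$, satisfies $\nabla\VN f=-2\VN$, and obeys
\eqref{eq:power} and \eqref{eq:gradient} with $m=2$. For large $\ell$, the
function $w$ changes sign many times on each curve
$|\varpi|=\mathrm{const}>0$, so $\{w=0\}$ is not a single sliding line.
Nevertheless, by Theorems~\ref{thm:width} and~\ref{thm:converse}, the
worst-case error from a start on the reference has exact order $\mu$ as
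$\mu\to0$, for every reference that keeps a positive distance from
$\partial\Dr$.

\section*{Appendix}
The first lemma concerns two scalar functions. The second applies it to the
error dynamics.

\begin{lemma}[Loop Erasure]\label{lem:loop}
Let $\beta,G,D,M>0$, and let $x,W:[0,T]\to\R$ be Lipschitz with
$\max x-\min x\le D$ and $|\dot x|\le M$. Write
$J(s,t)=\int_s^t(x(\tau)-x(s))\,\mathrm d\tau$. Suppose that
\begin{align}
 \dot W&\le\beta|\dot x| &&\text{almost everywhere},\label{eq:hypA}\\
 W(t)-W(s)&\le G\,|J(s,t)| &&\text{whenever } s<t \text{ and } x(s)=x(t).
 \label{eq:hypB}
\end{align}
Then
\[
 W(T)-W(0)\le2\beta D\Big(4+\ln^+\min\Big\{\frac{GT}{\beta},
 \frac{MT}{D}\Big\}\Big).
\]
\end{lemma}

\begin{proof}
The hypotheses are preserved under restriction to a subinterval and under the
reversal $(x,W)\mapsto(x(T-\cdot),-W(T-\cdot))$. Splitting $[0,T]$ at a
minimiser of $x$, it suffices to prove half of the stated bound when
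$x(0)=\min x$.

\emph{i) Erasing loops.}
Call a closed set $E\subseteq[0,T]$ containing $0$ and $T$ \emph{balanced} if
every gap $(s,t)$, i.e.\ every component of its complement, satisfies
$x(s)=x(t)$ and $J(s,t)=0$. Let $x_E$ equal $x$ on $E$ and be constant on the
closure of each gap. Then $x_E(t)=x(0)+\int_0^t\mathbf 1_E\,\dot x$. By
\eqref{eq:hypB}, $W$ does not increase across a gap. Hence, for $s<t$ in $E$,
\begin{equation}\label{eq:balanced}
 \int_s^t x_E=\int_s^t x,\qquad W(t)-W(s)\le\beta\int_s^t|\dot x_E| .
\end{equation}
Suppose that $x_E(s)=x_E(t)$ and $\int_s^t(x_E-x_E(s))=0$ for some $s<t$ in
$[0,T]$. Moving $s$ to the left and $t$ to the right to the nearest points of
$E$ preserves both identities, and $E\setminus(s,t)$ is then balanced. So we
may \emph{erase} this loop, that is, replace $x_E$ by a constant on it.

\emph{ii) Reduction to finitely many monotone pieces.}
Let $\tau_0=0$, and let $\tau_{i+1}$ maximise (for even $i$) or minimise (for
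odd $i$) the function $x$ on $[\tau_i,T]$. The $\tau_i$ converge to some
$\tau_\infty$. Since $x(\tau_{i+1})-x(\tau_i)\to0$, the function $x$ is
constant on $[\tau_\infty,T]$. Thus $W(T)\le\lim_iW(\tau_i)$, and it suffices
to treat the case in which $T$ is one of the $\tau_i$.

On $[\tau_i,\tau_{i+1}]$, the function $x$ runs from one of its extreme values
to the other, say from the minimum to the maximum. Let $X$ be a primitive of
$x$. Let $E_i$ be the set of points of this interval at which the tangent to
$X$ lies below $X$ on the whole interval. This set is closed and contains both
endpoints, and $x$ is nondecreasing on it. Let $(s,t)$ be a gap of $E_i$. If
$x(s)<\sigma<x(t)$ for some $\sigma$, then $X(\tau)-\sigma\tau$ attains its
minimum over $[\tau_i,\tau_{i+1}]$ at a point of $(s,t)$. That point would
belong to $E_i$, which is impossible. Thus $x(s)=x(t)$. The two supporting
tangents are then parallel and hence equal, which means $J(s,t)=0$. The
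decreasing case is symmetric. The union $E$ of the $E_i$ is therefore balanced,
and $x_E$ has finitely many monotone pieces.

\emph{iii) A minimal path.}
Choose a balanced $E$ for which $z=x_E$ has the least possible number $N$ of
monotone pieces $I_j=[s_{j-1},s_j]$, $1\le j\le N$. If $N=1$, then
\eqref{eq:balanced} gives the bound $\beta D$. Let $N\ge2$. By minimality, the
pieces are nonconstant and alternate in direction. Put $z_j=z(s_j)$ and
$\ell_j=|z_j-z_{j-1}|\le D$. Since $z_0=\min z$, we have $\ell_2\le\ell_1$. For
$1\le j<N$ and $u\ge0$, define
\[
 \phi_j(u)=\int_{I_j\cup I_{j+1}}\big(u-|z(t)-z_j|\big)^+\,\mathrm dt,
 \qquad S_j=\phi_j(\ell_{j+1}).
\]
Each $\phi_j$ is convex and increasing, with $\phi_j(0)=0$ and $\phi_j(u)>0$
for $u>0$. Also $S_1\le DT$.

Suppose that $j\le N-2$ and $\ell_{j+1}\le\ell_j$, and let
$0\le u\le\min\{\ell_{j+1},\ell_{j+2}\}$. The level at distance $u$ from
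$z_{j+1}$ in the direction of $z_j$ is taken by $z$ at some $s\in I_j$ and some
$t\in I_{j+2}$. Up to sign,
\[
 \int_s^t(z-z(s))=\phi_j(\ell_{j+1}-u)-\phi_{j+1}(u).
\]
If this vanished, erasing the loop would merge three pieces into one, against
minimality. The right-hand side is continuous in $u$ and positive at $u=0$.
Hence
\begin{equation}\label{eq:areas}
 \phi_{j+1}(u)<\phi_j(\ell_{j+1}-u)\quad\text{for }
 0\le u\le\min\{\ell_{j+1},\ell_{j+2}\}.
\end{equation}
The value $u=\ell_{j+1}$ violates this inequality, so $\ell_{j+2}<\ell_{j+1}$.
By induction, the $\ell_j$ are nonincreasing, the ranges $z(I_j)$ are nested,
and \eqref{eq:areas} holds for all $j\le N-2$. Taking $u=\ell_{j+2}$ and using
convexity gives $S_{j+1}\le(1-\ell_{j+2}/\ell_{j+1})S_j$, that is,
\begin{equation}\label{eq:decay}
 \ell_{j+2}\le\ell_{j+1}\,\frac{S_j-S_{j+1}}{S_j},\qquad 1\le j\le N-2 .
\end{equation}

\emph{iv) The bound with $M$.}
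Since $|\dot z|\le M$ and $\ell_j\ge\ell_{j+1}$, we have
$S_j\ge\ell_{j+1}^2/M$. The function $\sigma\mapsto\min\{D,\sqrt{M\sigma}\}/\sigma$
is decreasing, so \eqref{eq:decay} implies
\[
 \sum_{j=3}^N\ell_j\le\int_0^{DT}\frac{\min\{D,\sqrt{M\sigma}\}}{\sigma}\,
 \mathrm d\sigma\le2D+D\ln^+\frac{MT}{D}.
\]
By \eqref{eq:balanced}, $W(T)-W(0)\le\beta D(4+\ln^+(MT/D))$.

\emph{v) The bound with $G$.}
Put $S_N=0$, and let $j\ge1$ be the first index with $GS_j\le\beta D$. By
\eqref{eq:decay}, $\ell_{i+2}\le D\ln(S_i/S_{i+1})$ for $i\le N-2$. Summing
over $i\le j-2$, and using $S_1\le DT$ and $S_{j-1}>\beta D/G$ if $j\ge3$, we
get
\begin{equation}\label{eq:partial}
 \ell_1+\dots+\ell_j\le D\big(2+\ln^+(GT/\beta)\big).
\end{equation}
If $j=N$, then \eqref{eq:balanced} finishes the proof. Otherwise, since the
ranges are nested, $z(s)=z_N$ for some $s\in I_j$. Move $s$ to the left to the
nearest point of $E$. Then $x(s)=x(T)$, and by \eqref{eq:balanced}
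\[
 |J(s,T)|=\Big|\sum_{i=j}^{N-1}(-1)^i\,\phi_i\big(|z_i-z_N|\big)\Big| .
\]
The terms $\phi_i(|z_i-z_N|)$ decrease with $i$, by \eqref{eq:areas} with
$u=|z_{i+1}-z_N|$. The first is at most $S_j$, so $|J(s,T)|\le S_j$. Now
\eqref{eq:hypB} gives $W(T)-W(s)\le\beta D$. Applying \eqref{eq:balanced} and
\eqref{eq:partial} on $[0,s]$, we conclude that
$W(T)-W(0)\le\beta D(3+\ln^+(GT/\beta))$.
\end{proof}

\begin{lemma}[Window Estimate]\label{lem:window}
Let $T\le h$, and let $\xb:[0,T]\to\R^n$ solve $\dot{\xb}=f(\xb)+Bd$ with a
measurable $d$. Suppose that $\|\xb\|\le R$, $|d|\le2\rho$ and
$w(\xb)d\le\eps|d|$ on $[0,T]$, and that $\VN(\xb(0))\le c$. Then
\[
 \VN(\xb(T))\le\nu_{0,c}(T)+\kappa(R,h).
\]
\end{lemma}

\begin{proof}
We may assume $Lh\le1/4$. We first construct the function $x$ of
Lemma~\ref{lem:loop} and then verify \eqref{eq:hypA} and \eqref{eq:hypB}.

\emph{i) Removing the nominal drift.}
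For $s\in[0,T]$, let $\sigma_s$ solve the scalar equation
\[
 \dot\sigma=\vN\big(\xb_1(t),\dots,\xb_{n-1}(t),\sigma\big),\qquad
 \sigma(s)=\xb_n(s),
\]
forwards and backwards in time. While the argument of $\vN$ is in the ball of
radius $3R$, we have $|\dot\sigma|\le L(R+|\sigma|)$. Gronwall's inequality
then gives $|\sigma_s|\le(2e^{1/4}-1)R<1.6R$. So the argument stays in that
ball, and $\sigma_s$ exists on $[0,T]$. Define
\[
 x(s)=\sigma_s(0),\qquad p_s(t)=\xb_n(t)-\sigma_s(t).
\]
Then $\max x-\min x\le4R$ and $|p_s|\le2.6R$. The difference of two solutions
of the scalar equation keeps its sign and changes by a factor of at most
$e^{Lh}$. Since $p_s(t)=\sigma_t(t)-\sigma_s(t)$, it follows that
\begin{equation}\label{eq:factor}
 x(t)-x(s)=\chi(s,t)\,p_s(t),\qquad e^{-Lh}\le\chi(s,t)\le e^{Lh}.
\end{equation}
Moreover, $p_s(s)=0$ and $|\dot p_s-d|\le L|p_s|$. Thus the $p_s$ are uniformly
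Lipschitz, and $p_s(t)/(t-s)\to d(s)$ as $t\to s$ at every Lebesgue point $s$
of $d$. By \eqref{eq:factor}, $x$ is Lipschitz and, almost everywhere,
\begin{equation}\label{eq:speed}
 |\dot x|\le e^{1/4}|d|\le4\rho,\qquad
 |d|\le e^{1/4}|\dot x|\le\tfrac32|\dot x| .
\end{equation}

\emph{ii) The differential inequality.}
Let $U(t,z)=(\VN(z)-\nu_{0,c}(t))^+$. Where $U>0$, we have
$\nabla\VN f\le-\alpha(\VN)\le\dot\nu_{0,c}$. Consequently, every Lipschitz
curve $\zeta$ satisfies, almost everywhere,
\begin{equation}\label{eq:U}
 \tfrac{\mathrm d}{\mathrm dt}U(t,\zeta)\le
 \Big(\nabla\VN(\zeta)\big(\dot\zeta-f(\zeta)\big)\Big)^+ .
\end{equation}
Put $W(t)=U(t,\xb(t))-9LGRh\,t$. By \eqref{eq:U} and \eqref{eq:speed},
$\dot W\le\eps|d|\le\frac32\eps|\dot x|$.

\emph{iii) Loops.}
Let $s<t$ with $x(s)=x(t)$, so that $p_s(t)=0$. On $[s,t]$, define
\[
 Q(\tau)=\int_s^\tau p_s,\qquad \zeta=\xb-B\,p_s-AB\,Q ,
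\]
which is a twice-iterated Goh transformation. We have
$\zeta(s)=\xb(s)$ and $\zeta(t)=\xb(t)-AB\,Q(t)$. Since
$|Q|\le2.6Rh\le0.65R$ and $\|\xb-Bp_s\|\le\sqrt{1+1.6^2}\,R$, both $\zeta$ and
$\zeta+ABQ$ lie in the ball of radius $3R$. Differentiation gives
\[
 \dot\zeta=A(\xb-Bp_s)+B\dot\sigma_s=f(\xb-Bp_s)=f(\zeta+ABQ),
\]
and hence $\|\dot\zeta-f(\zeta)\|\le(1+L)|Q|\le6LRh$. Integrating \eqref{eq:U}
along $\zeta$ and correcting the endpoint, we find
\[
 U(t,\xb(t))-U(s,\xb(s))\le6LGRh\,(t-s)+G\,|Q(t)| .
\]
By \eqref{eq:factor} and $Lh\le1/4$,
\[
 |Q(t)-J(s,t)|\le(e^{Lh}-1)\,2.6R\,(t-s)\le3LRh\,(t-s).
\]
Therefore $W(t)-W(s)\le G|J(s,t)|$.

Lemma~\ref{lem:loop} now applies with $\beta=\frac32\eps$, $D=4R$ and
$M=4\rho$. Since $W(0)=0$ and $T\le h$, it yields
$U(T,\xb(T))\le\kappa(R,h)$.
\end{proof}

\end{document}
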